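\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\CVaR}{\mathbf{CVaR}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Risk averse single machine scheduling with uncertain due dates -- tight approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single machine scheduling problems with deterministic processing times and additive cost are considered. The due dates, or more generally nondecreasing job cost functions, are given by a list of scenarios with known probabilities. We show that the conditional value at risk (CVaR) at level $\alpha$ is approximable within $O(\log\frac{2}{1-\alpha})$, whatever the number of scenarios. The known ratio was linear in $\frac1{1-\alpha}$. Unless P=NP, the new ratio is optimal up to an absolute constant for every fixed $\alpha$, both for the number of late jobs and for the total weighted tardiness of unit jobs. The result extends to all efficiently computable spectral risk measures, provided that the scenario probabilities are at least inverse polynomial: the best ratio is of the order of an explicit index of the measure. The weighted number of late unit jobs is easier. Its approximation threshold for CVaR is $(1+o(1))L/\ln L$, where $L=\ln\frac1{1-\alpha}\to\infty$.
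\end{abstract}

\section{Introduction}

A schedule must often be fixed before the due dates are known. A common model lists the possible realizations of the data, called \emph{scenarios}. The robust approach minimizes the largest cost over the scenarios~\cite{KY97,AAK11}, and the stochastic approach usually minimizes the expected cost. Between these extremes lies the \emph{conditional value at risk}~\cite{RU00}, which is the average cost over the worst $1-\alpha$ fraction of the outcomes. It belongs to the family of \emph{spectral risk measures}~\cite{A02}. So does the OWA criterion with nonincreasing weights, studied for scheduling in~\cite{KZ16}. Integer programming methods for risk averse scheduling were developed in~\cite{SSL14,ABN17}.

Kasperski and Zieli\'nski~\cite{KZ17} studied the complexity of these models. For uncertain due dates they proved that the value at risk is not approximable at all. For CVaR of the weighted number of late jobs and of the total weighted tardiness, they proved strong NP-hardness and obtained the ratio $(4+\epsilon)\min\{1/q_{\min},1/(1-\alpha)\}$, where $q_{\min}$ is the smallest scenario probability. The factor $4+\epsilon$ comes from the algorithm of~\cite{CMSV17} for $1||\sum f_j$ and disappears for unit jobs. Their algorithm minimizes the expectation, so it makes no use of the risk level. We know of no better published ratio for these problems, and of no lower bound that grows with $\alpha$.

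In this paper we determine the computational price of risk aversion in this model. Processing times are deterministic throughout, and there are no release dates or precedence constraints. With each spectral risk measure we associate an index $H$, which equals $1+\lceil\log_2\frac1{1-\alpha}\rceil$ for CVaR. We give a deterministic $O(H)$-approximation algorithm for arbitrary nondecreasing job costs. It is polynomial for CVaR, and polynomial in the input size, $H$ and $1/q_{\min}$ for any efficiently computable spectral measure. We prove a matching NP-hardness bound $\Omega(H)$ for every fixed measure, for both $1||\sum U_j$ and $1|p_j=1|\sum w_jT_j$. For CVaR of $1|p_j=1|\sum w_jU_j$ the threshold is smaller, and we find it together with its leading constant.

The algorithm starts from the knapsack-cover relaxation~\cite{CFLP00} and its geometric interpretation due to Bansal and Pruhs~\cite{BP14}. Quasi-uniform sampling~\cite{V10,CGKS12} rounds such programs for one linear objective. We must also control the tail of the cost. Tail bounds are known for general covering programs~\cite{CHS15}, with a loss that depends on the sparsity of the matrix, and for the selection problem~\cite{D13}, where the minmax ratio for $K$ scenarios is $O(\log K/\log\log K)$. Our main tool (Lemma~\ref{lsample}) shows that, after independent sampling, an exponentially small part of the fractional solution suffices to restore feasibility. We also use a two-term convex objective as in~\cite{AE05}, an inequality of Rosenthal type~\cite{R70}, and the guessing of a cost profile as in~\cite{CS19}. The lower bounds use layered Label Cover~\cite{DGKR05}, random partitions of labels~\cite{F98} and recursion on a tree, in the spirit of~\cite{HK03}. The gadget that produces an exponential tail (Lemma~\ref{ltree}) appears to be new.

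Section~\ref{srisk} defines the risk criteria, and Section~\ref{sprob} states the problems and tabulates the results. Section~\ref{sgen} reduces all the criteria to an expected disutility. The lower bounds are proved in Section~\ref{sneg} and the algorithms are given in Section~\ref{spos}.

\section{The risk criteria}\label{srisk}

All random variables below are nonnegative and take finitely many values. For $\alpha\in[0,1)$ write $\eta=1-\alpha$ and $L=\ln(1/\eta)$. We use two standard formulas (see, e.g.,~\cite{RU00,KZ17}):
\begin{equation}\label{ecvar}
\CVaR_\alpha[Y]=\min_{\gamma\ge0}\Big\{\gamma+\frac1\eta\E[Y-\gamma]^+\Big\}=\max_Q\E_Q[Y],
\end{equation}
where $Q$ ranges over the probability distributions with $Q\le\Pr/\eta$ pointwise. They imply
\begin{equation}\label{etail}
\E[Y]\le\CVaR_\alpha[Y],\qquad \E\big[Y-\CVaR_\alpha[Y]\big]^+\le\eta\,\CVaR_\alpha[Y].
\end{equation}

A \emph{distortion} is a concave nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the spectral risk measure
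\[
\rho_g[Y]=\int_0^\infty g(\Pr[Y>t])\,dt .
\]
CVaR corresponds to $g(s)=\min\{1,s/\eta\}$. For $K$ equally likely scenarios, OWA with weights $v_1\ge\dots\ge v_K$ corresponds to the piecewise linear $g$ with $g(i/K)=v_1+\dots+v_i$. By concavity, $\rho_g[Y]\ge\E[Y]$ and
\begin{equation}\label{econc}
g(\sigma)\min\{1,s/\sigma\}\le g(s)\le g(\sigma)(1+s/\sigma)\qquad\text{for }\sigma\in(0,1].
\end{equation}

The \emph{index} of $g$ is the least integer $H\ge1$ such that
\[
g(2^{-H}s)\le g(s)/2\qquad\text{for all }s\in(0,1],
\]
and $H=\infty$ if there is none. It is a discrete relative of the Boyd indices of function spaces~\cite{B69}. The expectation has $H=1$, CVaR has $H=1+\lceil\log_2(1/\eta)\rceil$, the distortion $s^{1/r}$ has $H=\lceil r\rceil$, and the maximum has $H=\infty$. In the algorithms we assume that $H$ is finite and known, and that $g$ is \emph{efficiently computable}: at rational points it has rational values that can be found in polynomial time.

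\section{Problem formulations}\label{sprob}

A set $J$ of $n$ jobs with positive integer processing times $p_j$ is to be sequenced on one machine. Put $p(A)=\sum_{j\in A}p_j$ and $P=p(J)$. There are $K$ scenarios, listed in the input, and scenario $k$ has a rational probability $q_k>0$. Scenarios may be repeated. Under scenario $k$, completing job $j$ at time $t$ costs $f_{jk}(t)$. These functions are nonnegative, nondecreasing and computable in polynomial time. After scaling we may assume that they are integer valued. The cost of a schedule $\pi$ is the random variable $\F(\pi)$, equal to $\sum_jf_{jk}(C_j(\pi))$ with probability $q_k$. We let $f_{\max}=\max_k\sum_jf_{jk}(P)$.

We denote this general problem by $1||\sum f_j$. Uncertain due dates $d_{jk}$ give the special cases $\sum w_jT_j$, where $f_{jk}(t)=w_j[t-d_{jk}]^+$, and $\sum w_jU_j$, where $f_{jk}(t)=w_j$ if $t>d_{jk}$ and $0$ otherwise. In \textsc{Min-CVaR}$_\alpha~\mathcal P$ and \textsc{Min}-$\rho_g~\mathcal P$ we minimize the corresponding measure of $\F(\pi)$, and $\OPT$ is the minimum value.

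Given deadlines can be met if and only if the earliest deadline order meets them, that is, if and only if for every $t$ the jobs with deadline at most $t$ have total size at most $t$. In particular, the case $\OPT=0$ is easy to recognize, and the algorithms below assume $\OPT>0$. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Best polynomial time ratios for uncertain due dates.}\label{tab}
\begin{tabular}{l|lll}
$\mathcal P$ & CVaR, ratio in~\cite{KZ17} & CVaR, $\alpha\to1$ & $\rho_g$\\\hline
$1|p_j=1|\sum w_jU_j$ & $e^L$ & $(1+o(1))L/\ln L$ & $O(H)$\\
$1||\sum U_j$, $1||\sum w_jU_j$ & $(4+\epsilon)e^L$ & $\Theta(L)$ & $\Theta(H)$\\
$1|p_j=1|\sum w_jT_j$ & $e^L$ & $\Theta(L)$ & $\Theta(H)$\\
$1||\sum w_jT_j$ & $(4+\epsilon)e^L$ & $\Theta(L)$ & $\Theta(H)$\\
$1||\sum f_j$ & -- & $\Theta(L)$ & $\Theta(H)$\\\hline
\end{tabular}
\begin{flushleft}\footnotesize
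The criterion is fixed and $K$ is part of the input. Lower bounds assume P$\ne$NP. The upper bounds in the last column assume that $g$ is efficiently computable and $1/q_{\min}$ is polynomially bounded.
\end{flushleft}
\end{table}

\section{Some general properties}\label{sgen}

Let $\kappa$ be a positive integer. A \emph{$\kappa$-disutility} is a convex piecewise linear function $\phi:[0,\infty)\to[0,\infty)$, given by rational data, such that $\phi(0)=0$, $\phi(1)>0$ and $\phi(2y)\le2^\kappa\phi(y)$ for all $y$.

\begin{lem}\label{lphi}
Let $\pi^*$ be optimal for \textsc{Min}-$\rho_g~1||\sum f_j$ and let $\kappa=2H+1$. One can construct a list of $\kappa$-disutilities, one of which satisfies, for some $\tau\le11\,\OPT$,
\[
\E[\phi(\F(\pi^*))]\le\tau\qquad\text{and}\qquad\rho_g[Y]\le\tau+\E[\phi(Y)]\quad\text{whenever }Y\le f_{\max}.
\]
The time is polynomial in the input size, $H$ and $1/q_{\min}$. For CVaR it is polynomial in the input size.
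\end{lem}
\begin{proof}
For CVaR, list $\phi(y)=y+[y-\gamma]^+/\eta$ for the powers of two $\gamma\in[q_{\min},2f_{\max}]$. We have $\phi(2y)\le(4/\eta)y\le2^\kappa\phi(y)$. For $\gamma\in[\OPT,2\,\OPT)$ and $\tau=2\gamma$, the two inequalities follow from~(\ref{etail}) and~(\ref{ecvar}).

In general, write $Y^*=\F(\pi^*)$. Let $2^a\le\max Y^*<2^{a+1}$ and $b=\lceil\log_2(1/q_{\min})\rceil$. Put $s_{a-b}=1$, and $s_i=0$ for $i>a$. For $a-b<i\le a$, let $s_i$ be $\Pr[Y^*\ge2^i]$ rounded up to a power of two. This sequence is monotone, so there are at most $4^b$ candidates for it for each $a$. We try them all. Define $\sigma(t)=1$ for $t<2^{a-b}$, and
\[
\sigma(t)=\max_{a-b\le i\le\ell}4^{-H(\ell-i)}s_i\qquad\text{for }2^\ell\le t<2^{\ell+1},\ \ell\ge a-b.
\]
Then $\sigma$ is nonincreasing, $\sigma(t)\ge\Pr[Y^*>t]$ and $\sigma(2t)\ge4^{-H}\sigma(t)$. Let $\phi(0)=0$, let $\phi'(t)=g(\sigma(t))/\sigma(t)$ for $t\le f_{\max}$, and keep the slope constant afterwards. The slope is nondecreasing and $\phi'(2t)\le4^H\phi'(t)$, so $\phi$ is a $\kappa$-disutility.

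Put $\tau=\int_0^\infty g(\sigma(t))\,dt$. Since $\E[\phi(Y)]=\int\phi'(t)\Pr[Y>t]\,dt$, the first inequality follows from $\sigma(t)\ge\Pr[Y^*>t]$ and the second from~(\ref{econc}). Finally, $g(4^{-Hj}s)\le4^{-j}g(s)$ gives
\[
\tau\le2^{a-b}+2\sum_i2^ig(s_i)\le3\cdot2^{a-b}+8\sum_i2^{i-1}g(\Pr[Y^*\ge2^i])\le11\,\OPT,
\]
where we used $2^{a-b}\le\E[Y^*]\le\OPT$.
\end{proof}

\section{Negative complexity results}\label{sneg}

An instance of \textsc{Label Cover} consists of a simple biregular bipartite graph $(U,V,E)$, label sets $\Sigma_U,\Sigma_V$ and maps $\psi_{uv}:\Sigma_U\to\Sigma_V$ for $uv\in E$. A labeling $\chi$ satisfies $uv$ if $\psi_{uv}(\chi(u))=\chi(v)$. We use the following theorem~\cite{ALMSS98,R98,F98}. For each fixed $\epsilon\in(0,1/2)$ it is NP-hard to distinguish \emph{yes-instances}, in which some labeling satisfies all edges, from \emph{no-instances}, in which every labeling satisfies at most an $\epsilon$ fraction of them. The label sets have size $\epsilon^{-O(1)}$.

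\subsection{Late jobs and weighted tardiness}

We pass through an auxiliary problem. In a rooted tree some internal nodes are called \emph{items}, and every leaf is the only leaf below some item. A \emph{cover} is a set $X$ of items that meets every path from the root to a leaf. A scenario is a set $S$ of items, said to be \emph{charged}. The cost of $X$ under $S$ is $|X\cap S|$.

\begin{lem}\label{ltree}
Fix an integer $M\ge1$. From a \textsc{Label Cover} instance with $\epsilon=1/(2M(M+1))$ one can build, in polynomial time, a tree of constant height and a distribution $\Pr$ of scenarios such that:
\begin{enumerate}
\item for a yes-instance, some cover costs at most $2$ under every scenario;
\item for a no-instance, every cover $X$ admits a distribution $Q\le2^{3M}\Pr$ with $\E_Q|X\cap S|\ge M/8$.
\end{enumerate}
\end{lem}
\begin{proof}
For $0\le i\le M$, let the layer $W_i=V^i\times U^{M-i}$ have the label set $\Sigma_i=\Sigma_V^i\times\Sigma_U^{M-i}$. For $i\in[M]$, an \emph{$i$-edge} joins $u\in W_{i-1}$ and $v\in W_i$ if they agree outside coordinate $i$ and their $i$th coordinates form an edge of $E$. Its map $\psi$ applies the map of that edge to coordinate $i$ and keeps the other coordinates. A uniform $i$-edge has uniformly distributed ends. In a yes-instance some labeling $\chi$ satisfies all these edges. In a no-instance every labeling satisfies at most an $\epsilon$ fraction of the $i$-edges, as is seen by fixing the other coordinates.

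Some nodes of the tree are \emph{stations}, with ranks $0,\dots,M$. The root is the station of rank $0$. For each station $s$ and each vertex $v\in W_i$, $0\le i\le M$, we attach the following subtrees to $s$.
\begin{itemize}
\item The \emph{selector} of $(s,v)$ is a path of items, one for each label in $\Sigma_i$, followed by a leaf.
\item If $s$ has rank less than $M$, the \emph{switch} of $(s,v)$ is a complete binary tree with one branching level for each label in $\Sigma_i$. A node of level $a$ has a $0$-child and a $1$-child, and the $1$-child is an item with label $a$. The paths through the switch are identified with the vectors $x\in\{0,1\}^{\Sigma_i}$. Below the end of each path we attach a station of the next rank.
\end{itemize}

A scenario is generated in $M$ steps, starting at the root. At the current station $s$, choose uniformly $i\in[M]$, an $i$-edge $uv$, a path $x$ in the switch of $(s,v)$ and a path $x'$ in the switch of $(s,u)$. For every $a\in\Sigma_{i-1}$ with $x_{\psi(a)}=1$, charge two items: the item with label $a$ in the selector of $(s,u)$, and the $1$-child of the node of level $a$ on $x'$. Then move to the station below $x$. Each sequence of choices counts as a separate scenario. Since $M$ and the label sets are fixed, the construction has polynomial size.

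Consider a yes-instance. Call an item of a selector or switch of $(s,v)$ \emph{correct} if its label is $\chi(v)$. Let $X$ consist of the correct items without a correct proper ancestor. This is a cover. A step charges at most two items of $X$, and it can charge one only if $x_{\chi(v)}=1$. In that case $x$ passes through a correct item, so the later steps charge nothing from $X$. This proves assertion~1.

Now let $X$ be a cover in a no-instance. Call a station \emph{open} if it has no ancestor in $X$. Every selector of an open station contains an item of $X$, and we fix one. The \emph{guided walk} descends a switch as follows. If the $1$-child of the current node is in $X$ and fewer than $M$ moves have been forced, it makes a \emph{forced} move to the $0$-child. Otherwise it tosses a fair coin. Let $\Lambda$ be the set of labels of the forced moves. The resulting path $x$ has $2^{|\Lambda|}$ times its uniform probability. If $|\Lambda|<M$, then it avoids $X$. Moreover, for every label $b$,
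\begin{equation}\label{ecoin}
\Pr[x_b=1]=\tfrac12\Pr[b\notin\Lambda].
\end{equation}

To define $Q$, keep a counter, initially $0$. While it is less than $M$, draw $x$ and $x'$ by independent guided walks, with forced sets $\Lambda$ and $\Lambda'$, and add $B=|\Lambda|+|\Lambda'|+1$ to the counter. Generate the remaining steps as before. The final value of the counter lies between $M$ and $3M$, so $Q\le2^{3M}\Pr$. Every guided step starts at an open station.

Condition on the history before a guided step at $s$, and let $Y$ be the number of items of $X$ charged in this step. Form the list consisting of $\Lambda'$ and the label of the fixed item in the selector of $(s,u)$. Each entry $a$ with $x_{\psi(a)}=1$ contributes a different item to $Y$. Let $N$ be the number of entries $a$ with $\psi(a)\in\Lambda$. The two walks are independent given the edge, so~(\ref{ecoin}) yields
\[
\E Y\ge\tfrac12(\E|\Lambda'|+1-\E N).
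\]
To bound $\E N$, fix $i$ and let every vertex of $W_{i-1}\cup W_i$ run its own walk at $s$. Label a vertex of $W_{i-1}$ by a uniform one of the $M+1$ positions of its list, and a vertex of $W_i$ by a uniform one of the $M$ positions of its forced set. Empty positions give arbitrary labels. The expected fraction of satisfied $i$-edges is at least $\E[N\mid i]/(M(M+1))$. Hence $\E N\le1/2$ and $\E Y\ge\frac12\E|\Lambda'|+\frac14$.

Let $\lambda_i\in[0,M]$ be the expected number of forced moves at $s$ for a uniform vertex of $W_i$. Then $\E|\Lambda|-\E|\Lambda'|=(\lambda_M-\lambda_0)/M\le1$. Therefore
\[
\E B\le2\E|\Lambda'|+2\le8\E Y.
\]
Different steps charge different items. Summing over the guided steps, we see that $8\,\E_Q|X\cap S|$ is at least the expected final value of the counter, which is at least $M$.
\end{proof}

\begin{lem}\label{lembed}
Fix $M$ and let $\mathcal P$ be $1||\sum U_j$ or $1|p_j=1|\sum w_jT_j$. A tree of constant height, with its scenarios, can be transformed in polynomial time into an instance of $\mathcal P$ with uncertain due dates such that:
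\begin{enumerate}
\item for each cover $X$, some schedule costs at most $2|X\cap S|$ under every scenario $S$;
\item each schedule either costs at least $M$ under every scenario, or determines a cover $X$ and costs at least $|X\cap S|$ under every $S$.
\end{enumerate}
\end{lem}
\begin{proof}
Number the leaves $1,2,\dots$ in depth-first order. The leaves below an item $I$ form an interval $[l_I,r_I]$.

For $1||\sum U_j$, let $n$ be the number of items. Item $I$ becomes a job of size $p_I=(n+1)^{r_I}$. Put
\[
t_\ell=\sum_{I:\,l_I\le\ell}p_I-(n+1)^\ell .
\]
Every leaf $\ell$ has an item with $l_I=r_I=\ell$, so these numbers are nonnegative and increasing. The due date of $I$ is $t_{l_I}$ if $I$ is charged, and $P$ otherwise. Given a cover $X$, process the jobs outside $X$ in order of $l_I$, and then $X$. For each $\ell$, the cover contains a job with $l_I\le\ell$ and $p_I\ge(n+1)^\ell$. So every job $I\notin X$ finishes by $t_{l_I}$. Conversely, given a schedule, let $X=\{I:C_I>t_{l_I}\}$. The cost under $S$ is $|X\cap S|$. For each $\ell$, the jobs in $X$ with $l_I\le\ell$ have total size at least $(n+1)^\ell$. Hence one of them has $r_I\ge\ell$, and $X$ is a cover.

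For $1|p_j=1|\sum w_jT_j$ we assign windows of unit time slots to the nodes, identifying a slot with its end. The window of a leaf $\ell$ consists of two slots $t_\ell,t_\ell+1$. The window of an internal node that is not an item is the concatenation of the windows of its children. If the windows of the children of an item $I$ have total length $\Delta_I$, then the window of $I$ consists, in this order, of a slot $s_I$, then $\Delta_I$ slots, then the windows of the children, which end at $e_I=s_I+2\Delta_I$, and then $M\Delta_I$ slots. The window of the root starts with slot $1$. It has polynomial length, because the height is constant.

There is one job for each slot. The job of slot $s_I$ is $I$. It has weight $1/\Delta_I$, and its due date is $s_I$ if it is charged and $e_I$ otherwise. We call $s_I$ its \emph{nominal} date. The job of any other slot $t$ is a \emph{filler} with weight $M$ and fixed due date $t$, except that the filler of slot $t_\ell+1$ has due date $t_\ell$. The nominal date of a filler is its due date. Thus the number of nominal dates not exceeding a slot $t$ is $t+1$ if $t$ is some $t_\ell$, and $t$ otherwise.

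Given a cover $X$, use the deadline $e_I$ for $I\in X$ and the nominal date for all other jobs. Each $t_\ell$ satisfies $s_I<t_\ell<e_I$ for some $I\in X$, so the deadlines can be met. The cost is at most $2|X\cap S|$. Conversely, if a filler is late or some $C_I\ge e_I+M\Delta_I$, then every scenario costs at least $M$. Otherwise, let $X=\{I:C_I\ge s_I+\Delta_I\}$. The cost under $S$ is at least $|X\cap S|$. For each $\ell$, some job with nominal date at most $t_\ell$ finishes after $t_\ell$. It must be an item $I$ whose window contains $t_\ell$. Then $\ell$ lies below $I$ and $C_I>t_\ell>s_I+\Delta_I$. So $X$ is a cover.
\end{proof}

\begin{thm}\label{thard}
Let $g$ be a fixed distortion with index $H$, and let $\mathcal P$ be $1||\sum U_j$ or $1|p_j=1|\sum w_jT_j$. Unless P=NP, \textsc{Min}-$\rho_g~\mathcal P$ is not approximable within $(H-3)/192$, and it is not approximable within any constant if $H=\infty$. This holds even when only the due dates are uncertain and all scenarios are equally likely. In particular, \textsc{Min-CVaR}$_\alpha~\mathcal P$ is hard to approximate within $\Omega(\log\frac1{1-\alpha})$.
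\end{thm}
\begin{proof}
Fix a positive integer $M$ with $3M<H$. There is $s\in(0,1]$ with $g(2^{-3M}s)>g(s)/2$. By continuity of $g$ on $(0,1]$ we can take $s$ rational. Multiply the probabilities in Lemma~\ref{ltree} by $s$, give the remaining probability to the empty scenario, and apply Lemma~\ref{lembed}. The probabilities have a common denominator of polynomial magnitude, so repeating scenarios makes them equal.

For a yes-instance, some schedule costs at most $4$ under every scenario and $0$ under the empty one. Hence $\OPT\le4g(s)$. For a no-instance, put $\sigma=2^{-3M}s$. By~(\ref{ecvar}) and the two lemmas, every schedule has $\CVaR_{1-\sigma}[\F(\pi)]\ge M/8$. By~(\ref{econc}), $\rho_g\ge g(\sigma)\CVaR_{1-\sigma}$, so $\OPT>g(s)M/16$. The gap exceeds $M/64$. Take $M=\lceil H/3\rceil-1$, or any $M$ if $H=\infty$. (For $H\le3$ there is nothing to prove.)
\end{proof}

The reduction for $1||\sum U_j$ uses processing times written in binary. Theorem~\ref{tunit} will show that the bound fails for unit processing times.

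\subsection{Late jobs with unit processing times}

\begin{thm}\label{thardunit}
Unless P=NP, for fixed $\alpha$ the problem \textsc{Min-CVaR}$_\alpha~1|p_j=1|\sum U_j$ is not approximable within $(1-o(1))L/\ln L$, where $o(1)$ refers to $\alpha\to1$.
\end{thm}
\begin{proof}
Let $M$ be the largest integer with $(16M)^{-M}\ge\eta$, so that $M=(1+o(1))L/\ln L$. Take \textsc{Label Cover} with $\epsilon=1/(64M^4)$. The jobs are the $n$ pairs $(u,a)\in U\times\Sigma_U$. As in the reduction from the selection problem in~\cite{KZ17}, a charged job has due date $n-|U|$ and any other job has due date $n$. The cost is then the number of charged jobs in the set $X$ of the last $|U|$ jobs.

With probability $1/2$, a scenario charges all the jobs of a uniform $u\in U$. Otherwise it picks a uniform $v\in V$, independent uniform neighbors $u_1,\dots,u_M$ of $v$, and a uniform coloring of $\Sigma_V$ with the colors $1,\dots,M$. It charges $(u_i,a)$ whenever $\psi_{u_iv}(a)$ has color $i$. In a yes-instance, $X=\{(u,\chi(u)):u\in U\}$ costs at most $1$ under every scenario. We show that, in a no-instance with $M$ large, every $X$ costs at least $M$ with probability at least $(16M)^{-M}$. Then $\OPT\ge M$, and the theorem follows.

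Let $X_u=\{a:(u,a)\in X\}$. If the sets with $|X_u|\ge M$ contain at least half of $X$, then the first kind of scenario gives probability at least $1/(4|\Sigma_U|)=M^{-O(1)}$, which suffices. Otherwise replace these sets by empty ones. Now $|X_u|<M$ for all $u$, and the average size is at least $1/2$.

Let $\mu_v(b)$ be the expected number of $a\in X_u$ with $\psi_{uv}(a)=b$, for a uniform neighbor $u$ of $v$. At least a $1/(4M)$ fraction of the vertices $v$ have $\sum_b\mu_v(b)\ge1/4$. Labeling $v$ by a maximizer of $\mu_v$, and $u$ by a random element of $X_u$, shows that the average of $\max_b\mu_v(b)$ is at most $M\epsilon$. By Markov's inequality, at least a $1/(8M)$ fraction of the vertices $v$ satisfy both $\sum_b\mu_v(b)\ge1/4$ and $\max_b\mu_v(b)\le1/(8M^2)$.

Fix such a $v$. In stage $i$, reveal $u_i$ and the colors of the images of $X_{u_i}$. Let $N_i\le M$ count the $a\in X_{u_i}$ whose image was not revealed before and has color $i$. These are distinct charged jobs of $X$. At most $M^2$ colors are known before any stage, so $\E[N_i\mid\text{past}]\ge\omega:=1/(8M)$.

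We claim that, given any past with at least $r\ge1$ stages left, the remaining $N_i$ sum to at least $r$ with probability at least $\omega^r/M$. For $r=1$ this follows from $N_i\le M$. For $r\ge2$, if the next $N_i$ equals $j\ge1$, then by induction we succeed with probability at least $\omega^{r-\min\{j,r\}}/M\ge j\omega^{r-1}/M$. Averaging over $j$ proves the claim. The total probability is thus at least $(8M)^{-M}/(16M^2)\ge(16M)^{-M}$.
\end{proof}

\section{Positive complexity results}\label{spos}

\subsection{Sampling deadlines}\label{ssample}

Let $D\subseteq[P]$ be a set of candidate deadlines containing $P$. A \emph{fractional solution} is a vector $x\ge0$ with $\sum_{d\in D}x_{jd}=1$ for each job $j$. Write $X_j(t)=\sum_{d>t}x_{jd}$. We call $x$ \emph{feasible} if it satisfies the knapsack-cover inequalities
\begin{equation}\label{ekc}
\sum_{j\notin A}\min\{p_j,R\}X_j(t)\ge R\qquad\text{whenever }R=P-t-p(A)>0,
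\end{equation}
for all integers $0\le t<P$ and all $A\subseteq J$. Any schedule gives a feasible solution when its completion times are rounded up to $D$.

Fix integers $\beta,h\ge1$. Let $r_j\in D$ be the least $t$ with $\beta X_j(t)<1$, and put $A_t=\{j:r_j>t\}$ and $R_t=P-t-p(A_t)$. An \emph{option} is a pair $I=(j,d)$ with $d\in D$ and $d>r_j$. We write $r_I=r_j$, $d_I=d$ and $p_I=p_j$, and give $I$ the \emph{mass} $\beta x_{jd}$. The options of one job have total mass less than $1$. Independently for each job, sample at most one of its options, each with probability equal to its mass. Let $\delta_j$ be the deadline of the sampled option, or $r_j$ if there is none. Then $\Pr[\delta_j>t]=\min\{1,\beta X_j(t)\}$, so
\begin{equation}\label{emean}
\E[v(\delta_j)]\le\beta\sum_dx_{jd}v(d)\qquad\text{for every nondecreasing }v\ge0 .
\end{equation}

Let $\mathcal C(t,s)$ be the set of options with $r_I\le t<d_I$ and $p_I\ge s$, and let $\mu(t,s)$ be its mass. If $R_t>0$, then inequality~(\ref{ekc}) for $(t,A_t)$ reads
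\begin{equation}\label{elayer}
\sum_{s=1}^{R_t}\mu(t,s)\ge\beta R_t .
\end{equation}

With each option $I$ we associate three chains of sets of options, nested as the parameter $s$ or $t$ varies:
\begin{align*}
\mathcal F^1_I(s)&=\{I':r_{I'}\le r_I,\ d_{I'}\ge d_I,\ p_{I'}\ge s\},\\
\mathcal F^2_I(t)&=\{I':r_{I'}\le r_I,\ p_{I'}\ge p_I,\ d_{I'}>t\},\\
\mathcal F^3_I(t)&=\{I':d_{I'}\ge d_I,\ p_{I'}\ge p_I,\ r_{I'}\le t\}.
\end{align*}
For each chain and each integer $i\ge h$, \emph{test} the smallest member of mass at least $2i$, if it exists. The test fails if the number $N$ of sampled options in this member is less than $i$. Call $I$ \emph{bad} if one of its tests fails. Let $b_I$ be the sum of $2^{i-N}$ over the tests of $I$. Then $b_I\ge1$ whenever $I$ is bad.

\begin{lem}\label{lsample}
Every option has $\E[b_I]\le12(3/4)^h$. Moreover, for every outcome of the sampling and every $(t,s)$ with $\mu=\mu(t,s)\ge24h$, either at least $\mu/48$ options of $\mathcal C(t,s)$ are sampled, or the bad options of $\mathcal C(t,s)$ have mass at least $\mu/2$.
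\end{lem}
\begin{proof}
In a test, $N$ is a sum of independent indicators with mean at least $2i$. Hence $\E[2^{i-N}]\le(2/e)^i\le(3/4)^i$. Summing over $i\ge h$ and the three chains gives the first assertion.

For $I\in\mathcal C(t,s)$, the sets $\mathcal F^1_I(s)$, $\mathcal F^2_I(t)$ and $\mathcal F^3_I(t)$ are contained in $\mathcal C(t,s)$. Their union consists of the options of $\mathcal C(t,s)$ that are at least as good as $I$ in two of three respects: small $r$, large $d$ and large $p$. Of any two options, one is at least as good as the other in two respects. Call $I$ \emph{backed} if one of its three sets has mass at least $\mu/12$, and let $\mu'$ be the mass of the options of $\mathcal C(t,s)$ that are not backed. Counting the ordered pairs of such options, weighted by their masses, gives $\mu'^2\le2\mu'\cdot3\mu/12$. So the backed options have mass at least $\mu/2$.

If they are all bad, we are done. Otherwise some backed option passes its tests for $i=\lfloor\mu/24\rfloor\ge h$. One of its three sets has mass at least $2i$, and therefore contains at least $i\ge\mu/48$ sampled options.
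\end{proof}

The next lemma shows that the bad options alone can repair the sample.

\begin{lem}\label{lrepair}
Let $\beta=48h\ge192$ and suppose that~(\ref{elayer}) holds whenever $R_t>0$. Put $z_{jd}=8x_{jd}$ for the bad options $(j,d)$ with $d>\delta_j$, and put the rest of the unit weight of job $j$ on $\delta_j$. Then $z$ is feasible.
\end{lem}
\begin{proof}
Write $Z_j(t)=\sum_{d>t}z_{jd}$. If $\mu(t,s)\ge\beta/2$, then Lemma~\ref{lsample} gives
\[
\sum_{j\notin A_t:\,p_j\ge s}Z_j(t)\ge\min\Big\{\frac1{48},\frac4\beta\Big\}\mu(t,s)=\frac4\beta\mu(t,s).
\]
The terms of~(\ref{elayer}) that are smaller than $\beta/2$ sum to at most $\beta R_t/2$. Hence, if $R_t>0$,
\begin{equation}\label{eslack}
\sum_{j\notin A_t}\min\{p_j,R_t\}Z_j(t)\ge2R_t .
\end{equation}
Now consider~(\ref{ekc}) for any $t$ and $A$. The jobs in $A_t$ have $Z_j(t)=1$. So either one job of $A_t\setminus A$ contributes $R$ by itself, or these jobs contribute $p(A_t\setminus A)$. In the latter case it remains to cover $R'=R-p(A_t\setminus A)=R_t-p(A\setminus A_t)$. If $R'>0$, then $\min\{p_j,R\}\ge(R'/R_t)\min\{p_j,R_t\}$. By~(\ref{eslack}), the jobs outside $A\cup A_t$ contribute at least $(R'/R_t)(2R_t-p(A\setminus A_t))\ge R'$.
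\end{proof}

\subsection{General cost functions}

Let $\phi$ be a $\kappa$-disutility. For a fractional solution define
\[
m_k=\sum_{j,d}x_{jd}f_{jk}(d),\qquad\Psi_k(x)=\phi(m_k)+\sum_{j,d}x_{jd}\phi(f_{jk}(d)),\qquad\Psi(x)=\sum_kq_k\Psi_k(x).
\]
Fix $h=21\kappa$, $\beta=48h$ and $\lambda=3\beta$. Given deadlines $\delta_j$, let $G$ be the random variable equal to $G_k=\sum_jf_{jk}(\delta_j)$ under scenario $k$. The \emph{residual costs} are obtained by setting $f_{jk}(t)$ to $0$ for all $t\le\delta_j$. They are again nondecreasing. Let $\Psi'$ denote $\Psi$ for the residual costs.

\begin{lem}\label{lround}
Given $x$ satisfying~(\ref{elayer}) whenever $R_t>0$, one can find in polynomial time deadlines $\delta_j\in D$ and a feasible $z$ such that
\[
\sum_kq_k\phi(G_k/\lambda)\le2\Psi(x)\qquad\text{and}\qquad\Psi'(z)\le2^{-\kappa}\Psi(x).
\]
\end{lem}
\begin{proof}
Sample as above and take $z$ from Lemma~\ref{lrepair}. Expectations in this proof refer to the sampling. A scenario with $m_k=0$ contributes nothing, by~(\ref{emean}), and is omitted.

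We first bound $\phi(G_k/\lambda)$. For $u\ge0$ we have
\begin{equation}\label{egrow}
\phi(uy)\le u\,(1+2^{2\kappa u-\kappa})\,\phi(y).
\end{equation}
For $u\le1$ this follows from convexity, and for $u>1$ from $\lceil\log_2u\rceil\le u\le2u-1$. Put $v_j=f_{jk}(\delta_j)$, $u_j=\min\{1,v_j/m_k\}$, $y_j=\max\{m_k,v_j\}$ and $S=\sum_ju_j$. Then $v_j=u_jy_j$ and
\[
u_j\phi(y_j)\le V_j:=\phi(v_j)+v_j\phi(m_k)/m_k .
\]
If $S>0$, Jensen's inequality gives $\phi(G_k/\lambda)\le\sum_j(u_j/S)\phi(Sy_j/\lambda)$. We apply~(\ref{egrow}) and the bound $2^w\le1+w$ on $[0,1]$ to obtain
\[
\phi(G_k/\lambda)\le\Theta_k:=\frac1\lambda\Big(1+2^{-\kappa}\prod_{i\in J}\big(1+\tfrac{2\kappa}\lambda u_i\big)\Big)\sum_jV_j .
\]
This also holds if $S=0$. By~(\ref{emean}), $\sum_i\E u_i\le\beta$ and $\sum_j\E V_j\le\beta\Psi_k(x)$. The $j$th factor of the product is at most $2$. The other factors are independent of $V_j$, and their product has mean at most $e^{2\kappa/3}\le2^\kappa$. Hence $\E\Theta_k\le(3\beta/\lambda)\Psi_k(x)=\Psi_k(x)$.

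Next we bound $\Psi'(z)$. For an option $I=(j,d)$ let
\[
c_I=x_{jd}\sum_kq_k\big(f_{jk}(d)\phi(m_k)/m_k+\phi(f_{jk}(d))\big),
\]
so that $\sum_Ic_I\le\Psi(x)$. Only bad options carry residual cost in $z$. Also, $\phi(8wm_k)\le8^\kappa w\phi(m_k)$ for $w\in[0,1]$. Therefore
\[
\Psi'(z)\le\Theta':=8^\kappa\sum_Ic_Ib_I .
\]
By Lemma~\ref{lsample} and the inequality $(4/3)^{21\kappa}\ge24\cdot16^\kappa$, we have $\E\Theta'\le2^{-\kappa-1}\Psi(x)$.

Thus $\sum_kq_k\Theta_k+2^{\kappa+1}\Theta'$ has mean at most $2\Psi(x)$. It is a sum of polynomially many terms, each a product of rational valued functions of single variables $\delta_j$. The method of conditional expectations finds an outcome with value at most $2\Psi(x)$. This outcome satisfies both inequalities.
\end{proof}

\begin{thm}\label{tphi}
There is an absolute constant $c$ with the following property. Given an instance of $1||\sum f_j$ and a $\kappa$-disutility $\phi$, one can find, in time polynomial in their size and $\kappa$, a schedule $\pi$ with
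\[
\E\big[\phi\big(\F(\pi)/(c\kappa)\big)\big]\le\min_{\pi'}\E[\phi(\F(\pi'))].
\]
\end{thm}
\begin{proof}
Let $\Phi>0$ be the minimum on the right. Round every positive value $f_{jk}(t)$ down to a power of two, and work with the rounded costs. Let $D$ consist of $P$ and all $t$ such that some cost increases between $t$ and $t+1$. This set has polynomial size and can be found by binary search. Rounding completion times up to $D$ changes no cost. Since $\phi$ is superadditive, some feasible $x$ has $\Psi(x)\le2\Phi$.

We next find $x^0$ that satisfies~(\ref{elayer}) and $\Psi(x^0)\le4\Phi$, by the usual method~\cite{CFLP00}. For each power of two $\zeta$ in the relevant range, run the ellipsoid method on the constraints~(\ref{ekc}) and $\Psi(x)\le\zeta$. At a query point $x$, check~(\ref{ekc}) only for the pairs $(t,A_t)$ with $t\in D\cup\{0\}$, and stop if no violation is found. The pairs $(t,A_t)$ for the remaining $t$ then hold as well, because between consecutive elements of $D\cup\{0\}$ only $R_t$ changes, and it decreases. Keep the point found for the smallest $\zeta$.

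Apply Lemma~\ref{lround} to $x^0$, pass to the residual costs and to $x^1=z$, and repeat. Stop when some schedule $\pi$ has residual cost $0$ under every scenario. Round $r=0,1,\dots$ starts with objective value at most $2^{-\kappa r}\Psi(x^0)$.

The number of rounds is polynomial. Indeed, let $e_j$ be the last time at which job $j$ has residual cost $0$ under all scenarios. If these deadlines cannot be met, then for some $t$ the set $A=\{j:e_j>t\}$ has $P-t-p(A)>0$. By~(\ref{ekc}), $\sum_{j\notin A}X_j(t)\ge1$ for the current feasible solution. Its objective value is then at least $q_{\min}\phi(1)$.

Let $G^r$ be the variable $G$ of round $r$. If job $j$ has a positive rounded cost in $\pi$, then this cost is paid in the first round with $\delta_j\ge C_j(\pi)$. So, for the original costs, $\F(\pi)\le2\sum_rG^r$ under every scenario. By convexity and the growth condition,
\[
\E\Big[\phi\Big(\frac{\F(\pi)}{4\lambda}\Big)\Big]\le\sum_r2^{-r-1}\E\Big[\phi\Big(\frac{2^rG^r}\lambda\Big)\Big]\le\sum_r2^{-r-1}2^{\kappa r}\cdot2\cdot2^{-\kappa r}\Psi(x^0)\le8\Phi .
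\]
Convexity now gives $\E[\phi(\F(\pi)/(32\lambda))]\le\Phi$, and $\lambda=O(\kappa)$.
\end{proof}

Apply Theorem~\ref{tphi} to each function on the list of Lemma~\ref{lphi} and keep the best schedule. For the right function, $\rho_g[\F(\pi)]=c\kappa\,\rho_g[\F(\pi)/(c\kappa)]\le2c\kappa\tau\le22c\kappa\,\OPT$. We have proved our main positive result.

\begin{thm}\label{tmain}
Consider $1||\sum f_j$ with deterministic processing times.
\begin{enumerate}
\item \textsc{Min-CVaR}$_\alpha$ is approximable within $O(\log\frac2{1-\alpha})$ in deterministic polynomial time, even when $\alpha$ is part of the input.
\item If $g$ is efficiently computable and has finite index $H$, then \textsc{Min}-$\rho_g$ is approximable within $O(H)$ in deterministic time polynomial in the input size, $H$ and $1/q_{\min}$.
\end{enumerate}
\end{thm}

Suppose that P$\ne$NP and the scenarios are equally likely. By Theorems~\ref{thard} and~\ref{tmain}, a fixed efficiently computable spectral risk measure admits a constant ratio for $1||\sum f_j$ exactly when its index is finite. We also note that $q_k=\eta=1/K$ gives the ratio $O(\log 2K)$ for the minmax criterion.

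\subsection{Late jobs with unit processing times}

With unit jobs, moving a few cheap jobs to the end creates slack at all later times. This allows sampling at a much lower rate.

\begin{thm}\label{tunit}
\textsc{Min-CVaR}$_\alpha~1|p_j=1|\sum w_jU_j$ with uncertain due dates and deterministic weights is approximable within $(1+o(1))L/\ln L$, where $o(1)$ refers to $\alpha\to1$.
\end{thm}
\begin{proof}
Let $L$ be large and put
\[
\epsilon=1/\lceil\ln L\rceil,\quad h=4\lceil L\rceil,\quad\beta=48\lceil\ln^2L\rceil,\quad\nu=\lceil24h/\beta\rceil,\quad\theta=\lceil L/\ln^3L\rceil .
\]
Guess $\tau\in[(1+\epsilon)\OPT,(1+\epsilon)^2\OPT]$. A job is \emph{light} if $w_j\le\tau$ and \emph{heavy} otherwise. Take $D=[n]$. By linear programming, find a doubly stochastic matrix $x$ whose fractional costs $a_k$ of the light jobs and $a'_k$ of the heavy jobs satisfy
\[
\sum_kq_ku_k\le\eta\tau,\quad\text{where }u_k=[a_k-\tau]^+,\qquad\text{and}\qquad\sum_kq_ka'_k\le\eta\tau/\epsilon .
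\]
An optimal schedule satisfies these constraints by~(\ref{etail}), since $a'_k>0$ implies $a'_k-\OPT\ge\epsilon a'_k/(1+\epsilon)$ for it. Sample as in Section~\ref{ssample}. As $\sum_jX_j(t)=n-t$, we have $\mu(t,1)\ge\beta R_t$.

\emph{Drop} the $\nu$ light jobs with the smallest $r_j$, or all light jobs if there are fewer, by raising their deadlines $\delta_j$ to $n$. This adds at most $\nu\tau$ to the cost under any scenario. For $d>\delta_j$, put $z_{jd}=\beta x_{jd}$ if the option $(j,d)$ is bad or $j$ is heavy. Put the rest of the weight of $j$ on $\delta_j$. We claim that $\sum_{j\notin A_t}Z_j(t)\ge R_t$ for all $t<n$.
\begin{itemize}
\item If $R_t>\nu$, then $\mu(t,1)\ge24h$, and the claim follows from Lemma~\ref{lsample}.
\item If $R_t\le\nu$ and at least $\nu$ light jobs lie outside $A_t$, then the dropped jobs suffice.
\item Otherwise all light jobs outside $A_t$ are dropped, so $Z_j(t)\ge\beta X_j(t)$ for every $j\notin A_t$.
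\end{itemize}
Thus $\sum_jZ_j(t)\ge n-t$. By Hall's condition, the weights $z_{jd}$ can be moved to positions not later than $d$ so as to form a doubly stochastic matrix. An optimal assignment therefore gives a schedule $\pi$ whose residual cost, averaged over the scenarios, is at most that of $z$.

We have $(3/4)^h\le\eta$ and $\sum_kq_ka_k\le2\tau$. By Lemma~\ref{lsample}, the mean over the sampling of this residual cost is at most $24\beta\eta\tau+\beta\eta\tau/\epsilon$. By~(\ref{emean}), the sampled deadlines of the heavy jobs contribute at most a further $\beta\eta\tau/\epsilon$ on average.

Let $G_k$ be the cost of the light jobs at their sampled deadlines, before dropping. Then $G_k/\tau$ is a sum of independent variables $v_j\in[0,1]$, with mean at most $\mu_k=\beta(1+u_k/\tau)$. Put $M_k=\lceil(\theta\mu_k+L)/\ln\theta\rceil$ and $\Gamma=1+(\theta\beta+L)/\ln\theta$. Since $w\le\theta^w$ for all real $w$, and $\theta^v\le1+\theta v$ on $[0,1]$,
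\[
[G_k-\Gamma\tau]^+\le\frac{\theta\beta}{\ln\theta}u_k+\tau\theta^{-M_k}\prod_j(1+\theta v_j).
\]
The last term has mean at most $\tau\theta^{-M_k}e^{\theta\mu_k}\le\eta\tau$. Using~(\ref{ecvar}) with $\gamma=(\Gamma+\nu)\tau$, we bound the mean of $\CVaR_\alpha[\F(\pi)]$ over the sampling by
\[
\Big(\Gamma+\nu+\frac{\theta\beta}{\ln\theta}+1+24\beta+\frac{2\beta}\epsilon\Big)\tau=(1+o(1))\frac L{\ln L}\,\OPT .
\]
With $b_I$ in place of the indicator that $I$ is bad, the estimates have the same product form as in Lemma~\ref{lround}. Conditional expectations therefore make the algorithm deterministic.
\end{proof}

\section{Conclusions and open problems}

For uncertain due dates and deterministic processing times, we have determined the approximability of CVaR in the four weighted problems considered in~\cite{KZ17}. Unless P=NP, three of them have threshold $\Theta(L)$. The weighted number of late unit jobs has threshold $(1+o(1))L/\ln L$. For the former three problems the same methods settle, up to a constant factor, every efficiently computable spectral risk measure, as long as the scenario probabilities are at least inverse polynomial.

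Several questions remain. The constants hidden in $\Theta(H)$ are far apart, and the leading constant is unknown. Our lower bounds concern a fixed criterion, so they do not show that $O(\log K)$ is optimal for the minmax criterion. We also do not know the threshold for unweighted total tardiness, or for late jobs with polynomially bounded processing times.

\end{document}
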